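# Neural Sparse Coding Without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Ge, Ma and Moitra proved that a variant of the Olshausen–Field rule converges geometrically to a dictionary of coherence $\nu$, provided the sparsity is at most $1/(\nu\,\mathrm{polylog}\,n)$. Later analyses allow larger sparsity, but still need $\nu$ to vanish with the dimension. We give an online Hebbian rule that works for every fixed $\nu<1$. Let $s$ be the largest integer with $(2s-1)\nu<1$. For overcomplete dictionaries of bounded norm, the rule converges geometrically, from constant distance and with no residual bias, up to sparsity $n^{1-1/(s+1)}/\mathrm{polylog}\,n$. This is optimal up to logarithmic factors: above it, no algorithm converges geometrically with polynomial-size batches, even without noise.

## 1 Introduction

Olshausen and Field [OF96] fitted a sparse code to patches of natural images and obtained filters resembling receptive fields in the visual cortex. Given samples $b^{(i)}\in\mathbb R^n$, they sought an $n\times m$ dictionary $W$ and codes $z^{(i)}$ minimizing
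$$\sum_i\|b^{(i)}-Wz^{(i)}\|^2+\sum_i \mathrm{penalty}(z^{(i)}).$$
The problem is non-convex, but their heuristic is simple enough to run on a neural network. It decodes a sample, forms the residual, and changes each weight by the product of the activities at its two ends.

Convergence proofs for such rules assume that the true columns are nearly orthogonal. Filters with neighboring positions or orientations, however, overlap by a constant amount. Write $\nu=\max_{i\ne j}|\langle A_i,A_j\rangle|$ for the *coherence* of a dictionary $A$ with unit columns. We answer the following question.

> For a given coherence, up to what sparsity can a neural rule learn the dictionary at a geometric rate?

### 1.1 Recent Work

Spielman, Wang and Wright [SWW12] learned dictionaries of full column rank. Arora, Ge and Moitra [AGM14] and Agarwal et al. [AAJNT14] treated overcomplete incoherent dictionaries.

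Our starting point is the main theorem of Arora, Ge, Ma and Moitra [AGMM15], who write $\nu=\mu/\sqrt n$. Their neural rule converges geometrically from column-wise distance $1/\mathrm{polylog}\,n$ when the sparsity satisfies $k\le 1/(\nu\,\mathrm{polylog}\,n)$. It uses $\widetilde O(mk)$ samples per round and reaches error $O(\sqrt{k/n})$. A modified rule makes this error negligible. Rambhatla, Li and Haupt [RLH19] obtain exact recovery in the same range of $k$.

The strongest comparable result we know is due to Ruetz and Schnass [RS23]. For tight frames they prove geometric convergence of two alternating minimization algorithms up to $k\approx n/\log m$. They also allow non-uniform supports and certain distant starting points. To reach error $\varepsilon$ they need $\nu\lesssim 1/\log(m/\varepsilon)$ and $\mathrm{poly}(1/\varepsilon)$ samples. None of these analyses applies at constant coherence.

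Among global methods, Novikov and White [NW23] reach nearly linear sparsity under restricted isometry and $\nu=O(\log n/\sqrt n)$. Christie et al. [C+26] analyze a random start for orthogonal dictionaries. The sum-of-squares algorithms of [BKS15, MSS16] need no incoherence, but they are not neural and do not give a geometric rate. For coherent dictionaries, Schnass [S26] studies the conditioning of supports sampled so as to avoid coherent pairs. In our model such pairs do occur.

### 1.2 Model, Notation and Results

**The model.** We observe independent samples $b=Ax$. The support $S$ of $x$ is a uniformly random $k$-subset of $[m]$. Given $S$, the nonzero entries are independent and symmetric, with $1\le|x_i|\le B$. Their laws are unknown and need not be equal. (The full version of [AGMM15] also permits weaker independence and subgaussian values. We do not pursue those extensions.)

Put $\theta=k/m$. Logarithms are natural and matrix norms are spectral. A matrix $W$ with unit columns is *$\Delta$-close* if $\|W_j-A_j\|\le\Delta$ for all $j$, after a fixed permutation and choice of signs.

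Choose an integer $1\le s\le\log m$ and $\gamma\in(0,1)$ with
$$(2s-1)\,\nu\le 1-\gamma. \tag{1}$$
Thus $s$ is a sparsity at which *worst-case* sparse recovery is guaranteed [DE03], and $s=1$ is available whenever $\nu<1$. Set
$$\delta=\frac{\gamma}{200sB},\qquad \tau=\frac{\gamma}{1000B\log m},\qquad D=\frac{\|A\|^2}{\tau^2},\qquad T=\Big\lceil\frac2\gamma\log(8B)\Big\rceil .$$
For constant $B$ and $\gamma$, we have $T=O(1)$ and $D=O(\|A\|^2\log^2m)$.

**Main theorems.** Algorithm 1 is described in Section 2.

**Theorem 1.** *Suppose that (1) holds and*
$$k\le \frac mD\,\big(mD^{5T}\big)^{-1/(s+1)}. \tag{2}$$
*Start Algorithm 1 from any $\delta$-close $W^0$. With probability at least $1-1/m$, for all $t\ge1$ the iterate $W^t$ is $\Delta_t$-close, where*
$$\Delta_t=\frac{\tau}{2\sqrt k}\Big(1-\frac1{5B}\Big)^{t-1}.$$
*For constant $B$ and $\gamma$, reaching error $\varepsilon$ takes $\widetilde O(mk+m\log(1/\varepsilon))$ samples in total.*

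The theorem of [AGMM15] requires $k$ itself to be below the worst-case threshold, which is about $1/(2\nu)$. In Theorem 1 that threshold appears in the exponent instead. We assume neither restricted isometry nor a bound on $\|W^0-A\|$.

If $\nu\le1/(4\log m)$ and $B=O(1)$, take $s=\lfloor\log m\rfloor$ and $\gamma=1/2$. Then (2) holds for $k\le cm/(\|A\|^2\log^2m)$. Since $\|A\|^2\le1+m\nu$, this contains the range $k\le\sqrt n/(\mu\,\mathrm{polylog}\,n)$ whenever $\mu\ge1$ and $n\le m\le\mathrm{poly}(n)$.

When (2) fails, the first round of the algorithm can still give a good estimate.

**Theorem 2.** *Suppose that (1) holds and $\kappa:=D^{T+2}(\theta D)^s\le1$. Run the first round from a $\delta$-close $W^0$ with $p\ge4m\log m$ samples. With probability at least $1-2m^{-3}$, the column-wise error of $W^1$ is at most*
$$\kappa+2m^{-7}+\frac{16}\tau\sqrt{\frac{m\log m}p}.$$

For fixed $\nu<1$ and bounded $B$ and $\|A\|$, this is $\widetilde O(k/m+\sqrt{m/p})$ up to nearly linear sparsity. Geometric convergence, on the other hand, cannot be extended much past (2).

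**Theorem 3.** *Let $s,m,k,L$ be positive integers with $L\ge\log(m+1)$ and*
$$14\,m\,(L^2/m)^{1/(s+1)}\le k\le m/2 .$$
*Put $\varepsilon=2^{-L}/\sqrt m$, and let the nonzero entries of $x$ be random signs. For some $m/2\le n<m$ there are two $n\times m$ dictionaries, with coherence at most $1/(2s+1)$ and norm at most $2$, that have the following property. Any algorithm that achieves column-wise error below $\varepsilon$ with probability $2/3$ on each of them needs at least $2^L/6$ samples. This holds even if the algorithm is given both candidates.*

**Corollary 4.** *Let $B=O(1)$, let $m$ be large, and consider dictionaries with $\|A\|\le\mathrm{polylog}\,m$ and coherence at most $\nu_0$.*

*(a) Fix $\nu_0\in(0,1)$ and put*
$$\alpha=1-\Big\lceil\frac{1+\nu_0}{2\nu_0}\Big\rceil^{-1}.$$
*For $k\le m^\alpha/\mathrm{polylog}\,m$, Algorithm 1 converges geometrically from constant distance. For $15m^\alpha\log^2m\le k\le m/2$, no algorithm with polynomial-size batches does so on all such dictionaries.*

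*(b) Geometric convergence at some sparsity $m/\mathrm{polylog}\,m$ is possible on this class if $\nu_0=O(\log\log m/\log m)$. It is impossible if $\nu_0=\omega(\log\log m/\log m)$.*

The optimal exponent is therefore a step function of the coherence:

| $\nu_0$ | $[1/3,1)$ | $[1/5,1/3)$ | $[1/7,1/5)$ | $[1/9,1/7)$ | … |
|---|---|---|---|---|---|
| $\alpha$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ | … |

*Proof.* Take $L=\lceil\log^2m\rceil$. A geometric rate with polynomial batches would reach the accuracy in Theorem 3 with $\mathrm{poly}(m)<2^L/6$ samples.

For (a), apply Theorems 1 and 3 with the integer $s$ satisfying $1/(2s+1)\le\nu_0<1/(2s-1)$. Then $\alpha=1-1/(s+1)$.

For (b), when $\nu_0=C\log\log m/\log m$, apply Theorem 1 with $s=\lfloor1/(4\nu_0)\rfloor$ and $\gamma=1/2$. Here $m^{1/(s+1)}\le(\log m)^{4C}$. Conversely, the least $s\ge1$ with $1/(2s+1)\le\nu_0$ satisfies $s+1\le2/\nu_0$. So Theorem 3 applies from $k=14Lm^{1-\nu_0/2}=m/(\log m)^{\omega(1)}$ onward. ∎

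## 2 A New Update Rule, and an Overview

For $U\subseteq[m]$, let $P_U$ be the orthogonal projection onto the span of the current columns $W_U$, and let $P_U^\perp=I-P_U$. Write $\mathrm{soft}_\lambda(a)=\mathrm{sgn}(a)(|a|-\lambda)_+$, applied entrywise. The decoder uses thresholds $\lambda_h$ defined by
$$\omega=\frac{1-\gamma/2}{2s-1},\qquad \beta_0=B,\qquad \beta_{h+1}=\Big(1-\frac\gamma2\Big)\beta_h+\frac\gamma{16},\qquad \lambda_h=s\omega\beta_h+\frac\gamma{32}.$$
The batch sizes are $p_0=\lceil4096\,\tau^{-4}mk\log m\rceil$ and $p_t=\lceil64\,\tau^{-4}m\log(m+t)\rceil$ for $t\ge1$. Put $\Delta_0=1$.

> **Algorithm 1.** In round $t=0,1,\dots$, let $W=W^t$ and $R=\Delta_t\sqrt k/\tau$. Let $\mathrm{clip}$ be the projection onto the ball of radius $R$. Set $H_{ji}=\langle W_j,W_i\rangle$ if $i\ne j$ and $|\langle W_j,W_i\rangle|>2\delta$, and $H_{ji}=0$ otherwise. Process each of $p_t$ fresh samples $b$ as follows.
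>
> **Decode.** Starting from $z(0)=0$, compute
> $$z(h+1)=\mathrm{soft}_{\lambda_h}\big(W^\top b-Hz(h)\big),\qquad 0\le h<T.$$
> Each neuron $j$ draws a fresh threshold $\vartheta_j$ uniformly from $[0,1/2]$. It outputs $\sigma_j=\mathrm{sgn}(z_j(T))$ if $|z_j(T)|>\vartheta_j$, and $\sigma_j=0$ otherwise. Let $\hat S=\mathrm{supp}(\sigma)$.
>
> **Residual.** Put $r=b$ if $t=0$, and $r=P_{\hat S}^\perp b$ if $t\ge1$.
>
> **Update.** At the end of the batch let
> $$G_j=\frac1{\theta p_t}\sum_{\text{samples}}\mathrm{clip}(r)\,\sigma_j.$$
> Let $W_j^{t+1}$ be the normalization of $G_j$ if $t=0$, and of $W_j+G_j/B$ if $t\ge1$.

**Neural implementation.** Each sample is used once. The change in a weight is the product of a residual activity and an output activity, so the rule is Hebbian. The matrix $H$ is a sparse set of lateral connections: $H_{ji}$ is the input that neuron $j$ receives from the reconstruction made by neuron $i$ alone, dropped if it is weak. The vector $P^\perp_{\hat S}b$ is the equilibrium residual of the Olshausen–Field network with no penalty and with the inactive neurons held at zero. Clipping is one gain shared by the residual layer, and normalization is one gain per neuron. Conventionally implemented, a round costs $O(m^2n)$ operations for $H$, and a sample costs $O(mn+TmD)$ operations and one least-squares solve.

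**Overview.** A column has correlation above $\tau$ with at most $D$ others, and its weaker correlations cancel because of the random signs. So decoding needs only that each neuron has at most $s$ active columns *in its own neighborhood*. The expected number of violations is at most $m(\theta D)^{s+1}$, which explains (2).

The main difficulty is that near this threshold a $1/\mathrm{polylog}\,m$ fraction of samples may be decoded incorrectly. Their residuals can be $\sqrt k$ times larger than the error we want to correct, so bounding them by their norm would lose the optimal exponent. We show instead that decoding errors stay near the violation. For a neuron $j$ elsewhere, we pair each sample with the one obtained by negating $x_j$. Because the thresholds are random, the two samples almost always have the same active set, even when that set is wrong. Their contributions then nearly cancel.

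Several ingredients come from earlier work.

- The residual-times-sign update, and the plan of analyzing its expectation as an approximate gradient step, are from [AGMM15].
- Signed averages of samples and of least-squares residuals are the updates in Schnass's ITKM algorithms [S18].
- Lateral inhibition through the Gram matrix is from [RJBO08], and the induction with decreasing thresholds adapts [M09, CLWY18].
- Measuring sparsity locally is an idea from convolutional sparse coding [PSE17].

## 3 Convergence

### 3.1 Preliminaries

Put $\pi=(\theta D)^{s+1}$ and $\rho=m\pi$. Then $\pi/\theta=\rho/k$ and $\kappa=D^{T+1}\rho/k$. Condition (2) says exactly that $\rho\le D^{-5T}$, so it implies $\kappa\le1$.

Throughout Sections 3 and 4 we assume $\kappa\le1$. Since $\|A\|\ge1$, we then have
$$\theta D\le1,\qquad 10^6\le\tau^{-2}\le D\le m,\qquad \sqrt k/\tau\le\sqrt m,\qquad kB\le m,\qquad T\ge5.$$

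We use two published inequalities.

**Vector Bernstein** [P94]. Let $Z_i$ be independent mean-zero Euclidean vectors with $\|Z_i\|\le a$ and $\sum_i\mathbf E\|Z_i\|^2\le V$. Then $\|\sum_iZ_i\|\le\sqrt{2Vy}+ay$ with probability at least $1-2e^{-y}$.

**Matrix Chernoff** [T15, Theorem 5.1.1]. Let $X_i$ be independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le a$. Then $\mathbf E\|\sum_iX_i\|\le2\|\sum_i\mathbf EX_i\|+a\log m$.

**Lemma 5.**

*(a) If $|a_i|\le1$ for all $i$ and $\sum_ia_i^2\le D$, then $|\sum_ia_ix_i|\le15B\log m$ except with probability $m^{-11}$.*

*(b) Fix $S$ and vectors $v_i$ of norm at most $\Delta$. Then $\|\sum_{i\in S}x_iv_i\|\le\Delta\sqrt k/\tau$ except with probability $m^{-10}$.*

*Proof.* For (a), Hoeffding's lemma gives
$$\mathbf E\big[e^{\pm\sum_i a_ix_i/B}\,\big|\,S\big]\le\prod_{i\in S}e^{a_i^2/2}\le\prod_{i\in S}(1+a_i^2).$$
Expand the product and use $\Pr[U\subseteq S]\le\theta^{|U|}$. Its expectation is at most $\prod_i(1+\theta a_i^2)\le e^{\theta D}\le e$. Markov's inequality bounds the failure probability by $2em^{-15}$. For (b), apply vector Bernstein with $y=11\log m$. ∎

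Now fix a $\delta$-close $W$. All probabilities refer to a fresh sample and its thresholds. Let $\Gamma$ be the graph of nonzero entries of $H$, and let $\Gamma_h(j)$ be its ball of radius $h$ around $j$. Define
$$N(j)=\{i:|\langle W_j,A_i\rangle|>\tau\}.$$
Since $\|A^\top W_j\|\le\|A\|$, we have $|N(j)|\le D$. The set $N(j)$ contains $j$. It also contains every neighbor $i$ of $j$ in $\Gamma$, because then $|\langle W_j,A_i\rangle|>\delta\ge\tau$. Hence $|\Gamma_h(j)|\le D^h$.

**Definition.** Neuron $c$ is *crowded* if $|N(c)\cap S|>s$. Neuron $j$ is *exposed* if $\Gamma_T(j)$ contains a crowded neuron. Let $\mathcal G$ be the event that no neuron is crowded. A sample is *quiet* if
$$\Big|\sum_{i\notin N(j)}\langle W_j,A_i\rangle x_i\Big|\le\frac\gamma{64}\quad\text{for every }j.$$

Being crowded or exposed depends on the sample only through $S$. A union bound over the $(s+1)$-subsets of $N(c)$ gives $\Pr[c\text{ crowded}]\le\pi$. Combining this with Lemma 5(a), applied to $a_i=\mathbf 1_{i\notin N(j)}\langle W_j,A_i\rangle/\tau$, we get
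$$\Pr[j\text{ exposed}]\le D^T\pi,\qquad\Pr[\text{not quiet}]\le m^{-10}.\tag3$$

Given $j\in S$, a set $U$ lies in $S$ with probability at most $\theta^{|U\setminus\{j\}|}$. Therefore
$$\Pr[c\text{ crowded}\mid j\in S]\le\pi+\mathbf 1_{j\in N(c)}\,\frac{\pi}{\theta D}.\tag4$$
If $W$ is $\tau/2$-close, then $j\in N(c)$ forces $|\langle A_c,A_j\rangle|>\tau/2$. In that case
$$|\{c:j\in N(c)\}|\le4D,\qquad \Pr[\mathcal G^c\mid j\in S]\le\rho+4\pi/\theta\le5\rho.\tag5$$

### 3.2 The Main Lemmas

**Lemma 6 (Decoding).** *If the sample is quiet and $j$ is not exposed, then $\sigma_j=\mathrm{sgn}(x_j)$, where $\mathrm{sgn}(0)=0$.*

This already controls the sampling error. By (3), $\Pr[\sigma_j\ne0]\le\theta+D^T\pi+m^{-10}\le2\theta$. So $\mathrm{clip}(r)\sigma_j/\theta$ has norm at most $R/\theta$ and second moment at most $2R^2/\theta$. For a batch of size $p$ and $y\le\theta p$, vector Bernstein gives
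$$\|G_j-\mathbf EG_j\|\le4R\sqrt{\frac y{\theta p}}=\frac{4\Delta_t}\tau\sqrt{\frac{my}p}\tag6$$
with probability at least $1-2e^{-y}$.

For the next two lemmas, assume (2), let $t\ge1$, and suppose that $W$ is $\Delta$-close with $\Delta=\Delta_t\le\tau/(2\sqrt k)$. Fix $j$ and put
$$d=A_j-\langle A_j,W_j\rangle W_j,\qquad Q=\mathbf E\big[\mathbf 1_{\mathcal G}\,|x_j|\,P_S^\perp\ \big|\ j\in S\big].$$
Note that $\|d\|\le\Delta$ and $0\preceq Q\preceq BI$.

**Lemma 7 (Key Lemma).** $\|\mathbf EG_j-Qd\|\le\tau\Delta$.

**Lemma 8 (Auxiliary Lemma).** $d^\top Qd\ge\|d\|^2/2$.

*Proof of Theorem 1.* Under (2) we have $\kappa\le D^{-2}/k$. Theorem 2, proved in Section 4, with $p=p_0$ therefore bounds the error of $W^1$ by
$$\frac{\tau}{8\sqrt k}+\frac{\tau}{8\sqrt k}+\frac{\tau}{4\sqrt k}=\Delta_1.$$

Suppose that $W=W^t$ is $\Delta$-close, with $\Delta=\Delta_t$. Apply (6) with $y=4\log(m+t)$, and Lemma 7. Except with probability $2m(m+t)^{-4}$, every $j$ satisfies $\|G_j-Qd\|\le2\tau\Delta$. Put $v=W_j+G_j/B$. Then
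$$A_j-v=(I-Q/B)\,d-\tfrac12\|A_j-W_j\|^2\,W_j-(G_j-Qd)/B.$$
By Lemma 8,
$$\|(I-Q/B)d\|^2\le d^\top(I-Q/B)d\le\Big(1-\frac1{2B}\Big)\Delta^2.$$
Hence
$$\|A_j-v\|\le\Big(1-\frac1{4B}+3\tau\Big)\Delta\le\Big(1-\frac1{5B}\Big)\Delta.$$

Whenever $\sigma_j\ne0$, the residual is orthogonal to $W_j$. So $G_j\perp W_j$ and $\|v\|\ge1$. Normalizing $v$ is thus a projection onto the unit ball, and it cannot increase the distance to $A_j$. The total failure probability is at most $\sum_{t\ge0}2m(m+t)^{-4}\le1/m$. ∎

### 3.3 Proof of the Decoding Lemma

Write $W^\top b=(I+H)x+\xi$, so that
$$\xi_j=\sum_i\big(\langle W_j,A_i\rangle-\mathbf 1_{i=j}-H_{ji}\big)x_i.$$
Each coefficient has magnitude at most $3\delta$, and for $i\notin N(j)$ it equals $\langle W_j,A_i\rangle$. If the sample is quiet and $j$ is not crowded, then
$$|\xi_j|\le3\delta sB+\gamma/64\le\gamma/32.$$
Also $|H_{ji}|\le\nu+2\delta\le\omega<1$ by (1).

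We claim that if $\Gamma_h(j)$ contains no crowded neuron, then
$$|z_j(h)-x_j|\le\beta_h\mathbf 1_{j\in S}.$$
This holds for $h=0$. Suppose that $\Gamma_{h+1}(j)$ contains no crowded neuron. Then the claim at step $h$ applies to every neighbor of $j$. The input to the threshold at $j$ is
$$x_j+\xi_j+\sum_iH_{ji}\big(x_i-z_i(h)\big),$$
and only indices in $(N(j)\cap S)\setminus\{j\}$ contribute to the sum.

If $j\notin S$, there are at most $s$ such indices. The input has magnitude at most $\lambda_h$, so $z_j(h+1)=0$. If $j\in S$, there are at most $s-1$, and
$$|z_j(h+1)-x_j|\le\gamma/32+(s-1)\omega\beta_h+\lambda_h=\beta_{h+1}.$$
This proves the claim.

Finally, $\beta_T\le Be^{-\gamma T/2}+1/8\le1/4$. An unexposed neuron outside $S$ ends at zero. One inside $S$ ends with the correct sign and magnitude at least $3/4>\vartheta_j$. ∎

### 3.4 Proof of the Key Lemma

We have $\mathbf EG_j=\theta^{-1}\mathbf E[\mathrm{clip}(r)\sigma_j]$. We split this expectation according to $S$, using $R\le\sqrt m\,\Delta$ and $\theta\ge1/m$ throughout.

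**Case 1: no neuron is crowded.** Put
$$r^*=P_S^\perp b=\sum_{i\in S}x_iP_S^\perp(A_i-W_i).$$
Given $S$, the entries of $x$ are independent with mean zero. Also $P_S^\perp A_j=P_S^\perp d$ when $j\in S$. Hence
$$\theta^{-1}\mathbf E[\mathbf 1_{\mathcal G}\,r^*\,\mathrm{sgn}(x_j)]=Qd.$$

On $\mathcal G$, Lemma 6 gives $\mathrm{clip}(r)\sigma_j=r^*\mathrm{sgn}(x_j)$ unless the sample is not quiet or $\|r^*\|>R$. By (3) and Lemma 5(b), these exceptions have probability at most $2m^{-10}$. The two vectors always differ by at most $R+kB\Delta\le2m\Delta$. So this case contributes $Qd$, up to an error of $4m^{-8}\Delta$.

**Case 2: $j$ is exposed.** By (3), the contribution has norm at most
$$RD^T\pi/\theta=RD^T\rho/k\le D^{T+1}\rho\Delta.$$

**Case 3: some neuron is crowded, but $j$ is not exposed.** Call this event $\mathcal F$. By Lemma 6, replacing $\sigma_j$ by $\mathrm{sgn}(x_j)$ changes the contribution by at most $2Rm^{-10}/\theta\le m^{-8}\Delta$. It remains to bound
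$$Y=\mathbf E\big[\mathbf 1_{\mathcal F}\,\mathrm{clip}(r)\,\mathrm{sgn}(x_j)\ \big|\ j\in S\big].$$

Let $x'$ be $x$ with its $j$th entry negated. Run the decoder on $Ax'$ with the same thresholds, obtaining $z'$, $\hat S'$ and $r'$. Given $S$, the vectors $x$ and $x'$ have the same law, so
$$Y=\tfrac12\,\mathbf E\big[\mathbf 1_{\mathcal F}\,\mathrm{sgn}(x_j)\big(\mathrm{clip}(r)-\mathrm{clip}(r')\big)\ \big|\ j\in S\big].$$

Let $q$ be the probability, given $j\in S$, that some exposed neuron lies in exactly one of $\hat S$ and $\hat S'$. Suppose that this does not happen, that $\mathcal F$ holds, and that both samples are quiet. Lemma 6 then gives $\hat S=\hat S'\ni j$. Therefore
$$r-r'=2x_jP_{\hat S}^\perp(A_j-W_j),$$
which has norm at most $2B\Delta$ whether or not $\hat S=S$. Clipping is 1-Lipschitz, so (3) and (5) give
$$\|Y\|\le5\rho B\Delta+R\,(2m^{-9}+q).\tag7$$

To bound $q$, put $w_l=|\langle W_l,A_j\rangle|\le1$. Negating $x_j$ changes the feedforward input of neuron $l$ by at most $2Bw_l$. Soft thresholding is 1-Lipschitz, the degrees in $\Gamma$ are at most $D-1$, and $|H_{il}|\le1$. Induction on $h$ gives
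$$|z_i(h)-z_i'(h)|\le2BD^h\max_{l\in\Gamma_h(i)}w_l.$$
The threshold $\vartheta_i$ separates $|z_i(T)|$ from $|z'_i(T)|$ with probability at most $2|z_i(T)-z_i'(T)|$. Summing over crowded $c$ and over $i\in\Gamma_T(c)$,
$$q\le4BD^{2T}\sum_c\Pr[c\text{ crowded}\mid j\in S]\sum_{l\in\Gamma_{2T}(c)}w_l .$$
Each $l$ lies in at most $D^{2T}$ of these balls. By (4) and (5),
$$q\le4BD^{4T}\Big(\pi\sum_lw_l+\frac{4\pi}\theta\Big).$$

Since $\|A\|=\tau\sqrt D\le\tau\sqrt{m/k}$, we have
$$\sum_lw_l\le\sqrt m\,\|A\|+m\Delta\le m/\sqrt k.$$
Thus $q\le20BD^{4T}\rho/\sqrt k$. The factor $1/\sqrt k$ cancels the $\sqrt k$ in $R$, giving $Rq\le D^{4T+1}\rho\Delta$.

**Adding the cases.** Using $\rho\le D^{-5T}$ and $T\ge5$,
$$\|\mathbf EG_j-Qd\|\le\big(6m^{-8}+(D^{T+1}+5B+D^{4T+1})\rho\big)\Delta\le(6m^{-8}+3D^{-4})\Delta\le\tau\Delta.\qquad∎$$

*Remark.* Only Case 3 uses symmetry rather than mean zero. Without symmetry we still have $\|Y\|\le5\rho R\le5\rho\sqrt m\,\Delta$. So Theorem 1 holds for independent mean-zero values if $mD^{5T}$ in (2) is replaced by $m^{3/2}D^{5T}$. For $s=\lfloor\log m\rfloor$, this costs only a constant factor in $k$.

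### 3.5 Proof of the Auxiliary Lemma

Write $A^\top A=I+K+M$. Here $K$ holds the off-diagonal entries of magnitude above $2\tau$, and $M$ holds the remaining ones. We treat $K$ by counting, and $M$ by the decoupling method for random subdictionaries [T08].

**The large entries.** If $K_{ci}\neq0$, then $i\in N(c)$. On $\mathcal G$, each row of $K_{SS}$ therefore has at most $s-1$ nonzero entries, and
$$\|K_{SS}\|\le(s-1)\nu\le1/2.$$

**The small entries.** Every row of $K$ has $\ell_1$ norm at most $\|A\|^2/(2\tau)$, so $\|M\|\le\|A\|^2+\|K\|\le\|A\|^2/\tau$. Since $\theta D\le1$,
$$\theta\|A\|^2\le\tau^2,\qquad\theta\|M\|\le\tau .$$
Also each column $M_i$ has norm at most $\|A\|$.

Let $\Pi,\Pi'$ be independent diagonal matrices with independent Bernoulli$(\theta)$ diagonal entries. Three applications of matrix Chernoff give
$$\begin{aligned}
\mathbf E\|\Pi M\Pi'\|^2&\le2\theta\,\mathbf E\|\Pi M\|^2+\log m\cdot\mathbf E\max_i\|\Pi M_i\|^2,\\
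\mathbf E\|\Pi M\|^2&\le2\theta\|M\|^2+\|A\|^2\log m,\\
\mathbf E\max_i\|\Pi M_i\|^2&\le2\theta\|A\|^2+4\tau^2\log m.
\end{aligned}$$
The summands are, respectively, $\Pi'_{ii}(\Pi M_i)(\Pi M_i)^\top$ with $\Pi$ fixed, $\Pi_{ll}M_lM_l^\top$, and $\Pi_{ll}\,\mathrm{diag}(M_{l1}^2,\dots,M_{lm}^2)$. Combining the three bounds,
$$\mathbf E\|\Pi M\Pi'\|^2\le12\tau^2\log^2m\le12\cdot10^{-6}.$$

Let $F$ be the coordinate projection onto a uniformly random subset of $[m]$. As $M$ has zero diagonal, $\Pi M\Pi=4\,\mathbf E_F[F\,\Pi M\Pi\,(I-F)]$. For fixed $F$, the matrix in brackets has the same law as $F\,\Pi M\Pi'(I-F)$. Hence
$$\mathbf E\|\Pi M\Pi\|\le4\,\mathbf E\|\Pi M\Pi'\|\le0.014,\qquad \Pr[\|\Pi M\Pi\|>1/5]\le0.07.$$

The norm of a principal submatrix is monotone in its index set, and a $\mathrm{Binomial}(m,k/m)$ variable has median $k$. So for a uniform $k$-subset the corresponding probability is at most $0.14$.

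Now condition on $j\in S$ and put $U=S\setminus\{j\}$. We can generate $U$ from a uniform $k$-subset by deleting $j$ if it is present, and a random element otherwise. Thus $\|M_{UU}\|\le1/5$ with probability at least $0.86$.

**The projection.** Each $i\ne j$ lies in $U$ with probability at most $\theta$. By Markov's inequality for the squares, each of
$$\|M_{U,j}\|\le10\tau,\qquad\|A_U^\top d\|\le10\tau\|d\|$$
fails with probability at most $0.01$. By (5), the same is true of $\mathcal G$.

With probability at least $0.8$, all four events hold. Then
$$\lambda_{\min}(A_S^\top A_S)\ge1-\tfrac12-\tfrac15-10\tau\ge\tfrac14.$$
Since $\|W_S-A_S\|\le\sqrt k\,\Delta\le\tau/2$, the least singular value of $W_S$ is at least $0.4$. Since $d\perp W_j$, we also have $\|W_S^\top d\|\le11\tau\|d\|$. Hence $\|P_Sd\|\le11\tau\|d\|/0.4\le0.03\|d\|$. Using $|x_j|\ge1$,
$$d^\top Qd\ge0.8\,(1-0.03^2)\|d\|^2\ge\|d\|^2/2.\qquad∎$$

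## 4 The First Round

The first round uses $W^0$ only for decoding. This is why column-wise closeness is the only assumption we need on it.

*Proof of Theorem 2.* We have $\theta^{-1}\mathbf E[b\,\mathrm{sgn}(x_j)]=c_jA_j$, where $c_j=\mathbf E[|x_j|\mid j\in S]\ge1$.

Fix a unit vector $v$. By Lemma 5 and (3), outside an event of probability $3m^{-10}$ the sample is quiet, $\|b\|\le R$, and $|\langle v,b\rangle|\le1/\tau$. Consider
$$\big\langle v,\ \mathrm{clip}(b)\sigma_j-b\,\mathrm{sgn}(x_j)\big\rangle .$$
Outside the exceptional event, this has magnitude at most $2/\tau$, and by Lemma 6 it vanishes unless $j$ is exposed. On the exceptional event its magnitude is at most $R+kB\le2m$. Taking expectations and maximizing over $v$,
$$\|\mathbf EG_j-c_jA_j\|\le\frac{2D^T\pi/\tau+6m^{-9}}\theta\le\frac{2\kappa}{\tau D}+m^{-7}\le\frac\kappa2+m^{-7}.$$

Apply (6) with $y=4\log m$ and take a union bound over $j$. The theorem follows from the inequality $\big\|G_j/\|G_j\|-A_j\big\|\le2\|G_j-c_jA_j\|/c_j$. ∎

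## 5 A Barrier for All Algorithms

The vertices of a centered regular simplex sum to zero, so any half of them has the same sum as the negatives of the other half. We tilt many such simplices slightly in a common direction. Above the sparsity threshold, a typical sample contains many of these ambiguous halves. Their tilts add up to a random offset that hides a small change in another column.

*Proof of Theorem 3.* Let $J=\lfloor(m-1)/(2s+2)\rfloor$. The hypothesis on $k$ gives
$$m(\theta/2)^{s+1}\ge7^{s+1}L^2\ge24(s+1)L^2.$$
In particular $J\ge1$, so $J\ge m/(4s+4)$ and
$$J(\theta/2)^{s+1}\ge6L^2.\tag8$$

**The dictionaries.** Take $J$ mutually orthogonal subspaces of dimension $2s+1$, and two further orthonormal vectors $f,g$ orthogonal to them. In each subspace choose unit vectors $v_1,\dots,v_{2s+2}$ with sum zero and pairwise inner products $-1/(2s+1)$. Divide these $J$ blocks into classes $l=0,\dots,L-1$, each containing at least $\lfloor J/L\rfloor\ge J/(2L)$ blocks. A block of class $l$ contributes the columns
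$$\sqrt{1-a_l^2}\;v_i+a_l\,g,\qquad a_l=\frac{2^l\varepsilon}{s+1}.$$
The dictionaries $A^+$ and $A^-$ share these columns. They differ only in one further column,
$$A_0^\pm=\sqrt{1-\varepsilon^2}\,f\pm\varepsilon g.$$
Pad both to $m$ columns with new orthonormal directions. Then $n=m-J+1$, which lies in $[m/2,m)$.

Every column has $g$-component at most $1/\sqrt m$ in magnitude. Two columns in a common block have inner product $(-1+(2s+2)a_l^2)/(2s+1)$. Any other pair has inner product at most $1/m$ in magnitude. So the coherence is at most $1/(2s+1)$. Separating the $g$-coordinate gives $\|A^\pm\|^2\le\frac{2s+2}{2s+1}+1<4$.

**Every class is usually ambiguous.** Call a block *ambiguous* if $x$ has exactly $s+1$ nonzero entries in it, all of the same sign. Let $\mathcal A$ be the event that every class contains an ambiguous block.

Suppose first that coordinates are included independently with probability $\theta\le1/2$. Then blocks are independent, and each is ambiguous with probability
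$$\binom{2s+2}{s+1}2^{-s}\big(\theta(1-\theta)\big)^{s+1}\ge(\theta/2)^{s+1}.$$
By (8), $\mathcal A$ fails with probability at most $Le^{-3L}$.

Our model is this one conditioned on $|S|=k$. That event has probability at least $1/(m+1)$, because $k$ is the mode. Hence in our model
$$\Pr[\mathcal A^c]\le(m+1)Le^{-3L}\le2^{-L}.$$

**Ambiguity hides the difference.** On an ambiguous block, $x$ equals $\pm\mathbf 1_U$ for a half $U$ of the block. Define a *flip* to exchange $\mathbf 1_U$ and $-\mathbf 1_{U^c}$, with the complement taken inside the block. A flip preserves the probability of $x$ and the set of ambiguous blocks. It also preserves the component of $A^\pm x$ orthogonal to $g$. In class $l$, it exchanges the contributions $2^l\varepsilon$ and $-2^l\varepsilon$ along $g$.

On $\mathcal A$, select the first ambiguous block in each class. The $L$ corresponding flips partition $\mathcal A$ into orbits of size $2^L$, and $x$ is uniform on each orbit. Condition on an orbit. The component of the sample orthogonal to $g$ is then fixed, and it is the same for both dictionaries. Moreover
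$$\langle g,A^\pm x\rangle=C\pm\varepsilon x_0+\varepsilon\sum_{l=0}^{L-1}2^l\zeta_l,$$
where $C$ and $x_0\in\{0,\pm1\}$ are fixed and the $\zeta_l$ are independent random signs.

The sum is uniform on the $2^L$ odd integers in $(-2^L,2^L)$. The two conditional laws thus differ by a shift of at most one step along this progression, so their total variation distance is at most $2^{-L}$. Including $\mathcal A^c$, the laws of one sample are within $2^{1-L}$, and the laws of $p$ samples are within $p\,2^{1-L}$.

Every signed column of $A^-$ is at distance at least $2\varepsilon$ from $A_0^+$. So no output has error below $\varepsilon$ for both dictionaries. Success with probability $2/3$ on each therefore requires $p\,2^{1-L}\ge1/3$. ∎

## Conclusions

With lateral inhibition added to the decoder, a Hebbian rule converges geometrically at essentially every sparsity where any algorithm can be guaranteed to do so, for dictionaries of polylogarithmic norm and a given coherence. Like the convergence theorem of [AGMM15], ours assumes a starting point. A neural initialization for coherent dictionaries remains open, although at constant coherence it now only has to reach constant accuracy. We have not optimized the logarithmic factors, whose exponent depends on $B$ and $\gamma$. We also do not know the right threshold when $\|A\|$ grows polynomially.

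## References

- [AAJNT14] A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli, R. Tandon. Learning sparsely used overcomplete dictionaries. COLT 2014.
- [AGM14] S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT 2014.
- [AGMM15] S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT 2015, arXiv:1503.00778, and the accompanying talk by A. Moitra.
- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
- [C+26] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.
- [CLWY18] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS 2018.
- [DE03] D. Donoho, M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. PNAS, 2003.
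- [M09] A. Maleki. Coherence analysis of iterative thresholding algorithms. Allerton 2009.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [NW23] A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
- [OF96] B. Olshausen, D. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. Nature, 1996.
- [P94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- [PSE17] V. Papyan, J. Sulam, M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. IEEE Trans. Signal Processing, 2017.
- [RJBO08] C. Rozell, D. Johnson, R. Baraniuk, B. Olshausen. Sparse coding via thresholding and local competition in neural circuits. Neural Computation, 2008.
- [RLH19] S. Rambhatla, X. Li, J. Haupt. NOODL: provable online dictionary learning and sparse coding. ICLR 2019.
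- [RS23] S. Ruetz, K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.
- [S18] K. Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. Appl. Comput. Harmon. Anal., 2018.
- [S26] K. Schnass. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323.
- [SWW12] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT 2012.
- [T08] J. Tropp. On the conditioning of random subdictionaries. Appl. Comput. Harmon. Anal., 2008.
- [T15] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
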